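# Towards the Limits of Gradient Correction: Nonnegative Schedules with Moderate Forgetting Cannot Beat the Silver Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods often add a history-based correction to the local gradient and control its strength by a schedule. FedLAGC chooses this schedule heuristically and leaves its design open. With one local step, full models and full participation, its correction becomes gradient descent in which the displacement from the initial model is rescaled in every round. The same recursion describes weight decay, anchoring and dual averaging. We study it on smooth convex losses, for predetermined nonnegative learning rates and positive rescaling factors. Suppose that the first learning rate and every product of consecutive factors are at least $1/\rho$, where $\rho\ge2$. We prove that, for every $\delta>0$, the worst-case last-iterate error after $T$ rounds is at least $c_\delta T^{-p-\delta}(\log\rho)^{-8}$, where $p=\log_2(1+\sqrt2)\approx1.2716$. Hence the optimal exponent is exactly $p$ whenever $\log\rho=T^{o(1)}$, and silver stepsizes attain it without any correction. To our knowledge, such a lower bound was known only in the absence of rescaling. We also prove an $\Omega(1/T)$ bound when the ratio of learning rate to rescaling factor is bounded. In contrast, scheduling the accumulation rate of the correction gives $O(1/T^2)$.

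## Introduction

Communication rounds are a main cost of federated learning, and many methods try to save rounds by correcting local gradients with stored history. FedLAGC (Hu et al. 2026) accumulates past displacements in a correction vector and weights this vector by a schedule $h(t)$. Its authors set $h(t)=1$ for the first quarter of training and $h(t)=0$ afterwards. Their convergence bound covers the rounds after the switch. They name better schedules and acceleration as future work. This raises a basic question: how much acceleration can any schedule deliver?

The question is cleanest with one local step, full models and full participation. We show below that FedLAGC then reads

$$\theta^{t+1}-\theta^0=a_t(\theta^t-\theta^0)-\eta_t\nabla f(\theta^t),\tag{1}$$

where $a_t=1+\eta_t\beta h(t)$ and $\beta$ is the accumulation rate. Factors $a_t<1$ give weight decay toward $\theta^0$, also called anchoring. General positive factors give unconstrained Euclidean dual averaging with arbitrary weights. All these methods keep a single changing vector, whereas Nesterov's $O(1/T^2)$ method keeps two.

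For $a_t\equiv1$ the answer was found recently. Silver stepsizes give the rate $T^{-p}$ (Altschuler and Parrilo 2025), and no stepsize schedule does better (Jeong and Hong 2026). These results do not cover (1). A rescaling moves the iterate without using a gradient. It can enlarge all past steps at once, or retreat to a region that has already been visited. A hard instance built around the positions of a gradient descent trajectory need not survive such moves.

In this work, we build two hard instances that tolerate rescaling. The first forces a fast method to accumulate a large amount of step weight at one scale. The second turns that weight into exponential growth of a tiny perturbation. Throughout, schedules are predetermined, with $a_t>0$ and $\eta_t\ge0$. The error is measured at the last iterate, on smooth convex losses in unrestricted dimension.

The contributions are the following.

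- We prove that the optimal exponent of (1) is $p$, provided that $\eta_0$ and all products of consecutive $a_t$ are at least $\exp(-T^{o(1)})$. The factors may otherwise oscillate arbitrarily, and no upper bound is imposed on any coefficient.
- We prove an $\Omega(1/T)$ bound when $\eta_t/a_t$ is bounded, with no condition on products. With a bounded learning rate, no schedule $h\ge0$ improves the order of plain gradient descent.
- We observe that scheduling $\beta$ as well recovers Nesterov's rate, so the obstruction comes from keeping $\beta$ fixed.

## Related Work

### Gradient Correction and Anchoring

SCAFFOLD (Karimireddy et al. 2020) and ADMM-based methods (Zhou and Li 2023) use stored vectors to cancel client drift. The correction of FedLAGC is inspired by the latter, but its average over clients does not vanish. That average produces the factor $a_t$ in (1). Anchoring goes back to Halpern (1967), and dual averaging to Nesterov (2009). The general lower bound for first-order methods (Nemirovski and Yudin 1983) gives $\Omega(T^{-2})$ for (1). We know of no larger bound for general factors $a_t$.

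### Acceleration by Stepsize Schedules

Ma and Chen (2026) showed that stepsizes alone cannot reach $T^{-2}$. Ye and Liu (2026a) and Jung, Cho, and Yun (2026) improved their exponent. Jeong and Hong (2026) proved the sharp bound $\Omega(T^{-p})$ for all real stepsizes, even for the best iterate. For $a_t\equiv1$, their theorem is stronger than ours.

Several of our ingredients come from this literature.

- Selecting long steps as checkpoints and multiplying their gains follows Ma and Chen.
- Turning the gradient in a plane before a long step, and splitting the resulting product by an extremal argument, are ideas that we recall from the near-sharp analysis of plain gradient descent (Ye and Liu 2026b, cited from memory).
- The two-variable inequality (9) below belongs to the theory of composing stepsize schedules (Zhang and Jiang 2024; Grimmer, Shu, and Wang 2024).
- Our first instance modifies the classical maximum of linear functions.

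The new ingredients are the scale-invariant forms of both instances and the extraction of a single scale from an arbitrary schedule. All lower bounds are proved here in full.

## Proposed Lower-Bound Framework

### Overview

Let $f$ be the average of the client losses $f^n$. With one local step, full participation and no masking, FedLAGC performs

$$\theta^{n,t+1}=\theta^t-\eta_t\big(\nabla f^n(\theta^t)-h(t)\lambda^{n,t}\big),\qquad \lambda^{n,t+1}=\lambda^{n,t}+\beta(\theta^{n,t+1}-\theta^t).$$

The server averages the local models, and $\lambda^{n,0}=0$. The average correction therefore telescopes to $\bar\lambda^t=\beta(\theta^t-\theta^0)$, which gives (1). This holds for arbitrary data heterogeneity.

Fix a schedule $(a_t,\eta_t)_{0\le t<T}$ with $a_t>0$ and $\eta_t\ge0$. Define

$$\mathcal E=\sup\frac{f(\theta^T)-f(\theta^\ast)}{\|\theta^0-\theta^\ast\|^2}.$$

The supremum is over all dimensions, all convex $f$ with $1$-Lipschitz gradient, and all minimizers $\theta^\ast\ne\theta^0$. We say that the schedule has **forgetting at most $\rho$**, where $\rho\ge2$, if

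$$\eta_0\ge1/\rho\qquad\text{and}\qquad\prod_{j=s}^{t-1}a_j\ge1/\rho\quad\text{for all }1\le s\le t\le T.\tag{2}$$

Take $\theta^0=0$ and $f=F/8$, where $F$ is convex and $8$-smooth with minimizer $x^\ast$. Put

$$r_t=\prod_{j=t}^{T-1}a_j^{-1},\qquad w_t=\frac{\eta_t}{8r_{t+1}},\qquad z_t=\frac{\theta^t}{r_t}.$$

Then $z_0=0$, $r_T=1$, and

$$z_{t+1}=z_t-w_t\nabla F(r_tz_t),\qquad F(z_T)-\min F\le8\mathcal E\|x^\ast\|^2.\tag{3}$$

We call $w_t$ the weight and $r_t$ the scale of round $t$. Write $w[s,t)=\sum_{s\le j<t}w_j$ and $W=w[0,T)$. Under (2), we have $r_t\le\rho$ for $t\ge1$.

### Staircase Instance

The first instance has $k$ stairs that can only be reached in order. Their heights are proportional to a nondecreasing level $S_t$. A query at too small a scale makes no progress on the stairs and raises the level.

**Lemma 1.** *Let $k\ge2$ and $0<G\le1/(48k^2)$. There are numbers $0=S_0\le\dots\le S_T\le W$ and times $t_1\le\dots\le t_k$ in $\{1,\dots,T-1\}\cup\{\infty\}$ with the following properties. Call round $t$ low if $r_tS_t<1/2$.*

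*(a) A low round has $S_{t+1}-S_t=w_t$. Every round $t<t_k$ has $S_{t+1}-S_t\ge Gw_t$.*

*(b) A finite $t_j$ is not low. If $t_{j+1}<\infty$, then $w[t_j,t_{j+1})\ge S_{t_{j+1}}/(48k^2G)$.*

*(c) If $t_k=\infty$, then $G\max\{S_T,1/2\}\le128k\mathcal E$.*

### Scale-Free Amplifier

Fix $0<\varepsilon\le1/100$ and put $M=(2/\varepsilon^3)^{1/\varepsilon}$. The second instance is a chain of planar links, one for each checkpoint. The long step at a checkpoint overshoots its link and activates the next one. Each link is inactive on a cone, so rescaling cannot activate it. Only the checkpoints need a condition on their scale.

**Lemma 2.** *Assume (2). Let $u>0$ and $0=\tau_0<\tau_1<\dots<\tau_m<T$, with $m\ge1$. Suppose that $b_i:=w_{\tau_i}\ge u/\varepsilon$ and $r_{\tau_i}u\ge1$ for $i\ge1$. Put $\Lambda_i=Mu+w[\tau_{i-1}+1,\tau_i)$. Then*

$$\prod_{i=1}^m\frac{(1-7\varepsilon)b_i}{\Lambda_i+2\varepsilon b_i}\le2048\,\rho^4(W+1)\sqrt{\mathcal E}.$$

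### Checkpoint Selection

Consider an alternating list $x_0,g_1,x_1,\dots,g_N,x_N$ of *leaves* $x_j>0$ and *steps* $g_i\ge0$. Deleting a set $C=\{i_1<\dots<i_m\}$ of steps splits the list into $m+1$ gaps, with sums $\Gamma_1,\dots,\Gamma_{m+1}$. Define

$$\operatorname{cost}(C)=\Gamma_{m+1}\prod_{l=1}^m\frac{\Gamma_l+2\varepsilon g_{i_l}}{(1-8\varepsilon)g_{i_l}}.$$

The cost is infinite if a chosen step is zero. The cost of $\emptyset$ is the sum of the whole list.

**Lemma 3.** *Let $0<\alpha<1/p$. For all sufficiently small $\varepsilon$, depending only on $\alpha$, every list satisfies*

$$\min_C\operatorname{cost}(C)^\alpha\le\sum_{j=0}^Nx_j^\alpha.$$

## Convergence Analysis

This section states the main results. Their proofs, and those of the three lemmas, are in the Appendix. Unless written as $\ln$, logarithms are to base two.

**Theorem 1.** *For every $\delta>0$ there is $c_\delta>0$ such that the following holds for all $T\ge1$ and $\rho\ge2$. Every predetermined schedule with $a_t>0$, $\eta_t\ge0$ and forgetting at most $\rho$ satisfies*

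$$\mathcal E\ge c_\delta\,T^{-p-\delta}(\log\rho)^{-8}.$$

Altschuler and Parrilo (2025) give a schedule with $a_t\equiv1$, $\eta_0=\sqrt2$ and $\mathcal E=O(T^{-p})$ when $T+1$ is a power of two. Appending zero steps covers all $T$. Thus the optimal error is $T^{-p+o(1)}$ whenever $\log\rho=T^{o(1)}$.

If $\eta_0$ is at least inverse polynomial in $T$, this regime includes:

- every FedLAGC schedule with $h\ge0$ and constant $\beta>0$;
- Halpern's factors $a_t=(t+1)/(t+2)$;
- weight decay $a_t=1-\eta_t\mu_t\in[1/2,1]$ with $\sum_t\eta_t\mu_t=T^{o(1)}$;
- dual averaging whose scales lie between $T^{-O(1)}$ and $T^{O(1)}$.

Theorem 1 also shows that reaching $O(T^{-2})$ would require $\log\rho=\Omega(T^{0.09})$.

**Theorem 2.** *If a predetermined schedule has $a_t>0$ and $0\le\eta_t\le Ha_t$ for all $t$, then $\mathcal E\ge10^{-5}/(1+HT)$. Condition (2) is not needed.*

Theorem 2 applies to the reduced FedLAGC recursion for every $h\ge0$ and constant $\beta>0$, whenever $\eta_t\le H$. The next observation shows how to escape both bounds.

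**Proposition 3.** *Keep one local step, full models and full participation, but let $\beta$ depend on $t$. There are nonnegative schedules $\beta_t$, $h(t)$ and $\eta_t\le2$ with error $O(\|\theta^0-\theta^\ast\|^2/T^2)$ on every convex $1$-smooth $f$ that has a minimizer.*

## Conclusion

Under moderate forgetting, a predetermined schedule for the correction, the weight decay or the anchor does not improve the best exponent available from stepsizes alone. Momentum-type acceleration becomes possible when past displacements receive time-varying weights.

We have not removed condition (2) or the loss $T^{-\delta}$ from Theorem 1. Negative learning rates, nonpositive factors and adaptive schedules are not covered. Neither are several local steps, masking or partial participation, so our results do not contradict the gains reported for FedLAGC in those settings.

## References

Altschuler, J. M.; and Parrilo, P. A. 2025. Acceleration by Stepsize Hedging: Silver Stepsize Schedule for Smooth Convex Optimization. *Mathematical Programming*.

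Grimmer, B.; Shu, K.; and Wang, A. L. 2024. Composing Optimized Stepsize Schedules for Gradient Descent. Preprint.

Halpern, B. 1967. Fixed Points of Nonexpanding Maps. *Bulletin of the American Mathematical Society*, 73.

Hu, Q.; Liao, T.; Wu, S.; Yang, L.; and Chen, C. 2026. FedLAGC: Towards High Performance System-Heterogeneous Federated Learning via Layer-Adaptive Submodel Extraction and Gradient Correction.

Jeong, Y.; and Hong, Y. 2026. Silver Rate Is Sharp for Gradient Descent. arXiv:2611.30100.

Jung, M.; Cho, H.; and Yun, C. 2026. Stronger Lower Bounds for (Non-)Anytime Acceleration of Gradient Descent. arXiv:2609.04032.

Karimireddy, S. P.; et al. 2020. SCAFFOLD: Stochastic Controlled Averaging for Federated Learning. In *ICML*.

Ma, J.; and Chen, Y. 2026. A Lower Bound for Stepsize-Based Acceleration of Gradient Descent. arXiv:2608.10418.

Nemirovski, A.; and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

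Nesterov, Y. 1983. A Method of Solving a Convex Programming Problem with Convergence Rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27.

Nesterov, Y. 2009. Primal-Dual Subgradient Methods for Convex Problems. *Mathematical Programming*, 120.

Ye, Y.; and Liu, K. 2026a. Improved Gradient Descent Lower Bounds Beyond Nesterov. arXiv:2609.02855.

Ye, Y.; and Liu, K. 2026b. Silver Rate Is (Almost) Optimal for Gradient Descent. Preprint, cited from memory.

Zhang, Z.; and Jiang, R. 2024. Accelerated Gradient Descent by Concatenation of Stepsize Schedules. Preprint.

Zhou, S.; and Li, G. Y. 2023. Federated Learning via Inexact ADMM. *IEEE TPAMI*, 45(8).

## Appendix

### Proof of Lemma 1

Put $\Delta=1/(12k^2)$ and $\delta_j=(3k-j)\Delta$ for $1\le j\le k$. Choose unit vectors $v_0,\dots,v_k$ with $\langle v_i,v_j\rangle=-\delta_j$ for $i<j$. The off-diagonal absolute row sums of this Gram matrix are at most $1/4$. Hence the vectors exist, and the eigenvalues of the matrix lie in $[3/4,5/4]$.

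Let $\ell_0(x)=1+\langle v_0,x\rangle$ and $\ell_j(x)=\langle v_j,x\rangle$ for $j\ge1$. Define

$$F(x)=\max\Big\{\sum_{j=0}^k\mu_j\ell_j(x)-\frac{\mu_0^2}{8}-\frac12\sum_{j\ge1}\mu_j^2\ :\ \mu\ge0,\ \ \mu_0+\frac1G\sum_{j\ge1}\mu_j\le1\Big\}.$$

The penalty is $1/4$-strongly convex. Thus $F$ is convex and $5$-smooth, and $\nabla F=\sum_j\mu_jv_j$ at the maximizer $\mu$. Also $F\ge0$, and $F$ vanishes at a common zero $x^\ast$ of all $\ell_j$ with $\|x^\ast\|^2\le4/3$. The maximizer is characterized by

$$\mu_0=4(\ell_0-G\nu)_+,\qquad\mu_j=(\ell_j-\nu)_+\quad(j\ge1),$$

where $\nu\ge0$ and the sum constraint is tight if $\nu>0$.

Along (3), we have $z_t=-\sum_jm_jv_j$ with $m_j=\sum_{s<t}w_s\mu_j(s)\ge0$. Set $S_t=\sum_jm_j$. Then $0\le S_{t+1}-S_t\le w_t$. Let $t_j$ be the first round in which $\mu_i>0$ for some $i\ge j$.

**Low rounds.** Here $\ell_0\ge1-r_tS_t>1/2$, and $\ell_j\le r_tS_t/4<1/8$ for $j\ge1$. So $\mu=(1,0,\dots,0)$ satisfies the optimality conditions with $G\nu=\ell_0-1/4$. Therefore $S_{t+1}-S_t=w_t$, and no $t_j$ is low. Round $0$ is low, so $t_1\ge1$.

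**Other rounds before $t_k$.** Here $m_k=\mu_k=0$ and $\ell_k=r_t\delta_kS_t>0$. Hence $\nu>0$ and the constraint is tight. This gives $\sum_j\mu_j\ge G$ and completes (a).

**Reaching the next stair.** At $t=t_{j+1}$, we have $m_i=0$ for all $i>j$. Hence

$$\ell_j=r_t\big(\delta_jS_t-(1+\delta_j)m_j\big),\qquad \ell_i\le r_t(\delta_j-\Delta)S_t\quad(i>j).$$

Some $i>j$ has $\mu_i>0$, so $\ell_i>\nu\ge\ell_j-G$. It follows that

$$2r_tm_j>r_t\Delta S_t-G\ge r_t\Delta S_t/2,$$

because $G\le\Delta/4$ and $r_tS_t\ge1/2$. Since $m_j\le Gw[t_j,t_{j+1})$, this proves (b).

**The final error.** Suppose $t_k=\infty$. If $S_T<1/2$, the choice $\mu_0=1$ gives $F(z_T)\ge3/8$. Otherwise the choice $\mu_k=G$ gives

$$F(z_T)\ge G\delta_kS_T-G^2/2\ge GS_T/(12k).$$

In both cases $F(z_T)\ge G\max\{S_T,1/2\}/(12k)$. By (3), $F(z_T)\le32\mathcal E/3$, which proves (c). ∎

### Proof of Lemma 2

Let $\phi(s)=s^2/2$ on $[0,1]$ and $\phi(s)=s-1/2$ for $s\ge1$. On $\mathbb R^2$ define

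$$\Phi(y)=\phi(\|y_+\|)+\varepsilon\,\phi\big((y_1)_+\big).$$

This function is nonnegative, convex and $(1+\varepsilon)$-smooth. Its gradient is nonnegative and vanishes when $y\le0$. For $y\ge0$,

$$\nabla\Phi(y)=\frac{y}{\max\{1,\|y\|\}}+\varepsilon\min\{1,y_1\}\,(1,0).$$

Vector inequalities are coordinatewise.

**Step 1: one link.** Fix $i$, and abbreviate $b=b_i$, $\Lambda=\Lambda_i$ and $\tau=\tau_i$. We construct a path

$$y^{t+1}=y^t-w_t\nabla\Phi(r_ty^t),\qquad\tau_{i-1}<t\le\tau,$$

with starting point $(P,Q)$, such that $y^t>0$ for $t\le\tau$ and $y^{\tau+1}\le0$. Writing $o=-y_2^{\tau+1}$, we also require

$$P\le(1+\varepsilon)\Lambda,\quad Q\le\varepsilon\Lambda,\quad o\ge(1-2\varepsilon)b,\quad (P,Q)-y^{\tau+1}\le(P+2\varepsilon b,\ Q+b).\tag{4}$$

Replacing $(w,r,y)$ by $(w/u,ur,y/u)$, we may assume $u=1$ in this step.

Set $y^\tau=(\varepsilon,1)$. Since $r_\tau\ge1$, the gradient in round $\tau$ has second coordinate $(1+\varepsilon^2)^{-1/2}$. Its first coordinate lies between $\varepsilon(1+\varepsilon^2)^{-1/2}$ and $2\varepsilon$. Since $b\ge1/\varepsilon$, we obtain $y^{\tau+1}\le0$ and $o\ge(1-\varepsilon)b-1\ge(1-2\varepsilon)b$. The last inequality of (4) also follows.

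Construct the earlier points backwards. Given $y^{t+1}>0$, the map $y\mapsto y^{t+1}+w_t\nabla\Phi(r_ty)$ sends the box $y^{t+1}+[0,2w_t]^2$ into itself. Let $y^t$ be a fixed point, which exists by Brouwer's theorem.

Put $\gamma=w_tr_t/\max\{1,r_t\|y^t\|\}$. Then $y_2^{t+1}=(1-\gamma)y_2^t$, so $\gamma<1$. Also $\gamma y_1^t\le w_t\min\{1,r_ty_1^t\}$. Bernoulli's inequality gives

$$y_1^{t+1}\le\big(1-(1+\varepsilon)\gamma\big)y_1^t\le(1-\gamma)^{1+\varepsilon}y_1^t.$$

Thus $y_1^t/(y_2^t)^{1+\varepsilon}$ is nonincreasing up to round $\tau$, whatever the scales are. In particular, $P/Q^{1+\varepsilon}\ge\varepsilon$.

Each gradient coordinate is at most $1+\varepsilon$, so $P\le\varepsilon+(1+\varepsilon)(\Lambda-M)\le(1+\varepsilon)\Lambda$. Finally,

$$Q\le(2\Lambda/\varepsilon)^{1/(1+\varepsilon)}\le\varepsilon\Lambda,$$

because $\Lambda^\varepsilon\ge M^\varepsilon=2/\varepsilon^3$. This proves (4). Denote the quantities of link $i$ by $P_i,Q_i,o_i$.

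**Step 2: joining the links.** Put $\sigma=1/(8\rho^2)$ and $O_0=\bar\zeta_0=w_0\sigma$. By (2), $O_0\ge1/(64\rho^4)$. For $1\le i\le m$, define recursively

$$G_i=\frac{(1-5\varepsilon)O_{i-1}}{\Lambda_i+2\varepsilon b_i},\qquad e_i=\frac{G_i(P_i,Q_i)}{O_{i-1}},\qquad O_i=G_io_i,$$

$$\bar\zeta_i=G_iQ_i+O_i,\qquad \kappa_{i+1}=\frac{G_iQ_i}{\bar\zeta_{i-1}}.$$

Set $\kappa_1=0$. For a final link, set $e_{m+1}=(1/2,0)$ and $G_{m+1}=O_m/(8(W+1))$. By (4) and $\bar\zeta_{i-1}\ge O_{i-1}$, we have $e_i\le(1-4\varepsilon,\varepsilon)$ and $\kappa_i\le\varepsilon$.

Choose unit vectors $B_0$ and $A_i,B_i$ for $1\le i\le m+1$. Write $V_ix=(\langle A_i,x\rangle,\langle B_i,x\rangle)$. Prescribe

$$V_iB_{i-1}=-e_i\quad(i\ge1),\qquad V_iB_{i-2}=\kappa_ie_i\quad(i\ge2),$$

and let all other inner products between distinct vectors be zero.

The off-diagonal absolute row sum of $A_i$ is at most $(1-4\varepsilon)(1+\varepsilon)\le1$. That of $B_i$ is at most $\varepsilon+\varepsilon^2+(1-3\varepsilon)(1+\varepsilon)\le1$. Hence the Gram matrix is positive semidefinite with norm at most $2$, and the vectors exist.

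Let $v$ be a unit vector orthogonal to all of them, and define

$$F(x)=\tfrac12\big(1-\langle v,x\rangle\big)_+^2+\tfrac12\big(\sigma-\langle v,x\rangle+\langle B_0,x\rangle\big)_+^2+\sum_{i=1}^{m+1}G_i^2\,\Phi(V_ix/G_i).$$

This function is convex, with smoothness at most $1+2+2(1+\varepsilon)\le8$. It is nonnegative and vanishes at $x^\ast=v$. Call its second term the *gate*.

**Step 3: the trajectory.** The first round gives $z_1=w_0(1+\sigma)v-O_0B_0$. The quantity $\langle v,z_t\rangle$ never decreases. So for $t\ge1$, condition (2) gives

$$\langle v,r_tz_t\rangle\ge r_tw_0=\frac{\eta_0r_t}{8r_1}\ge\sigma.$$

The gate is therefore inactive whenever $t\ge1$ and $\langle B_0,z_t\rangle\le0$.

The component of $z_t$ orthogonal to $v$ has the form $-\zeta_0B_0-\sum_i(\xi_iA_i+\zeta_iB_i)$. Here $D_i=(\xi_i,\zeta_i)\ge0$ is the displacement accumulated by link $i$. With out-of-range terms read as zero, the prescribed inner products give

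$$V_iz_t=(\zeta_{i-1}-\kappa_i\zeta_{i-2})e_i-D_i+(0,R_i),\qquad \langle B_0,z_t\rangle=-\zeta_0+R_0,\tag{5}$$

where $R_i=\langle e_{i+1},D_{i+1}\rangle-\kappa_{i+2}\langle e_{i+2},D_{i+2}\rangle$.

We claim that, in rounds $\tau_{i-1}<t\le\tau_i$, the gate and all links other than $i$ are inactive, and $V_iz_t/G_i$ follows the path of Step 1. After round $\tau_m$, only link $m+1$ is active. We verify this by induction on $t$.

*The current link.* When link $i$ starts, $\zeta_{i-1}-\kappa_i\zeta_{i-2}=O_{i-1}$. For $i\le m$, (5) gives $V_iz_t=G_i(P_i,Q_i)$. Since $A_i$ and $B_i$ are orthonormal, $V_iz_t/G_i$ then obeys the recursion of Step 1.

*Later links.* Up to and including the query in round $\tau_i$, we have $\zeta_i<G_iQ_i=\kappa_{i+1}\zeta_{i-1}$. Hence $V_{i+1}z_t\le0$. For $j>i+1$, we have $\zeta_{j-1}=0$, so $V_jz_t\le0$ as well.

*Earlier links and the gate.* When link $j-1$ ends, its first coordinate is nonpositive and its second is $-O_{j-1}$. For $j=1$, the corresponding fact is $\langle B_0,z_1\rangle=-O_0$. By (5), later motion adds only $R_{j-1}\le\langle e_j,D_j\rangle$ to this last coordinate. For $j\le m$, (4) gives

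$$\langle e_j,D_j\rangle\le\frac{G_j^2}{O_{j-1}}\big[P_j(P_j+2\varepsilon b_j)+Q_j(Q_j+b_j)\big]\le\frac{G_j^2(1+2\varepsilon)^2(\Lambda_j+2\varepsilon b_j)^2}{O_{j-1}}\le O_{j-1}.$$

For $j=m+1$, we have $\langle e_j,D_j\rangle\le WG_{m+1}\le O_m$. So the earlier links and the gate stay inactive, which proves the claim.

**Step 4: the error.** The normalized state $V_{m+1}z_t/G_{m+1}$ starts at $(4(W+1),0)$. Its second coordinate stays zero, and its first loses at most $2W$. Hence $F(z_T)\ge G_{m+1}^2/2$. By (3), $O_m\le32(W+1)\sqrt{\mathcal E}$.

On the other hand, (4) gives $O_i/O_{i-1}\ge(1-7\varepsilon)b_i/(\Lambda_i+2\varepsilon b_i)$. Multiplying these inequalities and using $O_0\ge1/(64\rho^4)$ proves the lemma. ∎

### Proof of Lemma 3

Call a set *optimal* if it has minimum cost. We first record two facts.

Adding a step $g$ to a set multiplies its cost by

$$\frac{(X+2\varepsilon g)\,Y}{(1-8\varepsilon)\,g\,(X+g+Y)}.\tag{6}$$

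Here $X$ is the sum of the new gap to the left of $g$. The quantity $Y$ is the sum of the new gap to its right, plus $2\varepsilon$ times the next chosen step, if there is one. Expression (6) increases in $X$ and in $Y$, and both decrease when the set grows. Thus log-cost is submodular on sets of positive steps. In particular, optimal sets are closed under union and intersection.

Next, take a gap of an optimal set, with sum $\Gamma$. Let $y$ be $2\varepsilon$ times the chosen step that closes it, with $y=0$ for the last gap. Form a new list from this gap by adding $y$ to its last leaf. Adding a set $C'$ inside the gap multiplies the original cost by $\operatorname{cost}_{\rm new}(C')/(\Gamma+y)$. So $\emptyset$ is optimal for the new list. If the lemma holds for that list, subadditivity of $s\mapsto s^\alpha$ yields

$$(\Gamma+y)^\alpha\le y^\alpha+\sum_{x_j\text{ in the gap}}x_j^\alpha.\tag{7}$$

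We now use induction on $N$. The case $N=0$ is immediate. Fix the leaves, and choose steps that maximize $\min_C\operatorname{cost}(C)$ over a large box $[0,L]^N$. It suffices to treat this maximizer.

**Step 1: the empty set is optimal at every maximizer.** If some step belonged to every optimal set, lowering it slightly would raise the minimum cost. Hence the intersection of all optimal sets is empty. This intersection is itself optimal.

**Step 2: maximizers are interior.** Sort the steps as $g_{(1)}\ge\dots\ge g_{(N)}$, and let $Z_l=\sum_jx_j+\sum_{i>l}g_{(i)}$. If $g_{(l)}\ge Z_l/\varepsilon$, the $l$ largest steps have cost at most $(3\varepsilon/(1-8\varepsilon))^lZ_l<Z_0$. This contradicts Step 1. Hence $Z_0\le(1+1/\varepsilon)^N\sum_jx_j$, and every step is below $L$ when $L$ is large.

No step is zero either. A zero step lies in no optimal set, so raising it slightly would raise the minimum cost.

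**Step 3: some singleton is optimal.** Write $\psi_C=\ln\operatorname{cost}(C)$ as a function of $(\ln g_1,\dots,\ln g_N)$. Each $\psi_C$ is a sum of log-sum-exp functions and is therefore convex. The function $\psi_\emptyset$ is strictly convex.

For optimal $C$ and $D$, the function $\psi_C+\psi_D-\psi_{C\cup D}-\psi_{C\cap D}$ is nonnegative everywhere and zero at the maximizer. At the maximizer, therefore,

$$\nabla\psi_C+\nabla\psi_D=\nabla\psi_{C\cup D}+\nabla\psi_{C\cap D}.\tag{8}$$

Take a maximal chain $\emptyset=C_0\subsetneq\dots\subsetneq C_l$ of optimal sets, and suppose $l<N$. Choose a direction $d\ne0$ along which all $\psi_{C_j}$ have the same derivative. Choose its sign so that this derivative is nonnegative.

Let $C$ be any optimal set. Maximality gives $C\subseteq C_l$ and $(C\cap C_j)\cup C_{j-1}\in\{C_{j-1},C_j\}$. Apply (8) to $C\cap C_j$ and $C_{j-1}$. It shows that $\psi_{C\cap C_j}$ and $\psi_{C\cap C_{j-1}}$ have the same derivative along $d$. Hence $\psi_C$ has the same derivative as $\psi_\emptyset$.

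By convexity, a small move along $d$ lowers no optimal cost and strictly raises $\operatorname{cost}(\emptyset)$. The new point is a maximizer at which $\emptyset$ is not optimal, contrary to Step 1. Thus $l=N$, and $C_1$ is a singleton.

**Step 4: the silver inequality.** Put $q=1/p$. We claim that, for $X,Y\ge0$,

$$(1+X)(1+Y)\ge2\quad\Longrightarrow\quad X^q+Y^q\ge1.\tag{9}$$

By monotonicity and symmetry, it suffices to take $1+X=\sqrt2e^{-s}$ and $1+Y=\sqrt2e^s$ with $0\le s\le\frac12\ln2$. The sum $X^q+Y^q$ equals $1$ at both endpoints. Its derivative has the sign of $-\chi(s)$, where

$$\chi(s)=(1-q)\ln(Y/X)-2s.$$

We have $\chi(0)=0$ and $\chi'(s)=(1-q)(1+1/(XY))-2$. Since $XY=3-2\sqrt2\cosh s$ decreases, $\chi$ is convex. So the sum first increases and then decreases, which proves (9).

**Step 5: the induction step.** Let $g$ be the optimal singleton, with gap sums $X$ and $Y$. Rescale so that $X+g+Y=1$. Both this singleton and $\emptyset$ are optimal, so (6) equals $1$. Hence $g\le\lambda XY$ with $\lambda=1/(1-10\varepsilon)$. Applying (7) to both gaps gives

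$$\sum_jx_j^\alpha\ge X^\alpha+Y^\alpha-(2\varepsilon g)^\alpha.$$

The rest is symmetric in $X$ and $Y$, so assume $X\le Y$. Then $X\le1/2$, $g\le2X$, and

$$(1+\lambda X)(1+Y)\ge1+X+Y+\lambda XY\ge2.$$

Take $\varepsilon$ so small that $(1-(4\varepsilon)^\alpha)2^{q-\alpha}\ge\lambda$. By (9),

$$X^\alpha+Y^\alpha-(2\varepsilon g)^\alpha\ge\big(1-(4\varepsilon)^\alpha\big)2^{q-\alpha}X^q+Y^q\ge(\lambda X)^q+Y^q\ge1.$$

The minimum cost is $\operatorname{cost}(\emptyset)=1$, so the induction is complete. ∎

### Proof of Theorem 1

We may assume $\mathcal E\le1$. Choose $\alpha\in[2/3,1/p)$ with $1/\alpha<p+\delta$, and fix $\varepsilon\le1/100$ as in Lemma 3. Constants $C_1,C_2,\dots$ depend only on $\delta$.

**Step 1: the total weight is polynomial.** Apply Lemma 1 with $k=T+1$ and $G=1/(48k^2)$. By (b), the finite times $t_j$ are strictly increasing, so $t_k=\infty$. By (a) and (c), $G^2W\le GS_T\le128k$. Hence

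$$W\le C_1T^5.\tag{10}$$

**Step 2: a window at one scale.** Let $J\le C_2\log(\rho T)$ be the number of dyadic intervals needed to cover $[1/(2\rho),C_1T^5]$. Put

$$K=\lceil C_3\log(\rho T)\rceil,\qquad k=KJ+1,\qquad B=M(T+1)^{1/\alpha},\qquad G=\frac1{8000k^3B},$$

where $C_3$ is fixed in Step 4. Suppose, for a contradiction, that $\mathcal E<G/(256k)$.

Apply Lemma 1 with these $k$ and $G$. By (c), all $t_j$ are finite. By (b), (2) and (10), the nondecreasing values $S_{t_j}$ lie in $[1/(2\rho),C_1T^5]$. Hence there is $j$ such that $U:=S_{t_{j+K}}\le2S_{t_j}$.

Set $u=2U\ge1/\rho$ and $Z=1/(4G)=2000k^3B$. Consider the window $[t_j,t_{j+K})$ and its $K$ blocks $[t_l,t_{l+1})$. Lemma 1 gives three facts.

1. The window has weight at most $U/(2G)=Zu$.
2. Each block has weight at least $Zu/(48k^2)$.
3. A round in the window with $w_t>u/2$ is not low, and therefore has $r_tu\ge1$.

**Step 3: checkpoints.** Form a list whose steps are the numbers $w_t/u$ in the window and whose leaves all equal $M$. Let $C$ be an optimal set. By Lemma 3, $\operatorname{cost}(C)\le B$.

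Removing a chosen step $g$ cannot lower the cost, so (6) gives $XY\le g(X+g+Y)$ with $X,Y\ge M$. Hence $g\ge M/3\ge1/\varepsilon$. By fact 3, the chosen rounds satisfy the hypotheses of Lemma 2.

We claim that every block contains a chosen round. Otherwise some gap has sum $\Gamma\ge Z/(48k^2)$. With $y$ as in (7), fact 1 gives $\Gamma+y\le Z+M(T+1)\le2Z$. By (7) and concavity,

$$B^\alpha\ge(\Gamma+y)^\alpha-y^\alpha\ge\alpha\Gamma(2Z)^{\alpha-1}\ge\frac{(2Z)^\alpha}{144k^2}.$$

Since $1/\alpha\le3/2$, this gives $2Z\le1728k^3B$, which is false. Thus $m=|C|\ge K$.

**Step 4: amplification.** Apply Lemma 2 to the chosen rounds. We have $\Lambda_i/u\le\Gamma_i$ for $i\ge2$. The first gap now extends back to round $1$, and

$$\Lambda_1/u\le\Gamma_1+W/u\le(1+\rho W)\Gamma_1.$$

Therefore

$$2048\rho^4(W+1)\ge\Big(\frac{1-7\varepsilon}{1-8\varepsilon}\Big)^m\frac{\Gamma_{m+1}}{(1+\rho W)\operatorname{cost}(C)}\ge\frac{(1+\varepsilon)^K}{(1+\rho W)(T+1)^{3/2}}.$$

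By (10), this is impossible when $C_3$ is large enough.

We conclude that

$$\mathcal E\ge\frac{G}{256k}\ge\frac{1}{C_4\,T^{1/\alpha}\log^8(\rho T)}.$$

Since $1/\alpha<p+\delta$, the powers of $\log T$ can be absorbed into the constant and the exponent. ∎

### Proof of Theorem 2

Suppose $\mathcal E<10^{-5}/(1+HT)$. Apply Lemma 1 with $k=2$ and $G=1/(193(1+HT))$. Then $G>512\mathcal E$, so $t_2<\infty$ by (c). Put $S=S_{t_2}>0$. By (b), $w[t_1,t_2)>(1+HT)S$.

By (a), the low rounds before $t_2$ have total weight at most $S$. Every other round before $t_2$ has

$$w_t=\frac{\eta_t}{8a_tr_t}\le\frac{HS}{4}.$$

Hence $w[t_1,t_2)\le(1+HT/4)S$, a contradiction. ∎

### Proof of Proposition 3

Nesterov's method (Nesterov 1983), in its standard form with $\mu_t=t/(t+3)$ and $x_0=\theta^0$, is

$$x_{t+1}=\theta^t-\nabla f(\theta^t),\qquad\theta^{t+1}=x_{t+1}+\mu_t(x_{t+1}-x_t).$$

It satisfies $f(x_T)-f(\theta^\ast)=O(\|\theta^0-\theta^\ast\|^2/T^2)$. Put $v_t=x_t-x_{t-1}$ and $d_t=\theta^{t+1}-\theta^t$. For $t\ge1$,

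$$d_t=-(1+\mu_t)\nabla f(\theta^t)+\mu_t\mu_{t-1}v_t,\qquad(1+\mu_t)v_{t+1}=d_t+\mu_{t-1}v_t.$$

Define $c_2=1$ and $c_{t+1}=c_t\mu_{t-1}/(1+\mu_t)$ for $t\ge2$. Choose $\eta_t=1+\mu_t$ and $\beta_0=h(0)=h(1)=0$, together with

$$\beta_t=\frac1{(1+\mu_t)c_{t+1}}\quad(t\ge1),\qquad h(t)=\frac{\mu_t\mu_{t-1}c_t}{\eta_t}\quad(t\ge2).$$

The averaged correction obeys $\bar\lambda^{t+1}=\bar\lambda^t+\beta_td_t$. Since $\mu_0=0$, induction gives $c_t\bar\lambda^t=v_t$ for $t\ge2$. The server therefore reproduces Nesterov's sequence $\theta^t$. In the last round, take $h=0$ and $\eta=1$ instead, so that the output is $x_T$. ∎
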